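\documentclass{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ag}{\mathrm{ag}}

\title{The Communication Cost of Cooperative Multi-agent RL,\\ With and Without a Suboptimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

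\begin{document}
\maketitle

\begin{abstract}
In cooperative multi-agent reinforcement learning, reading the team's rewards and actions can cost more than generating them. Xiong and Singh (2026) learn an $\eps$-Nash equilibrium of a potential game with $\tO(\eps^{-3/4})$ communication rounds and $\tO(\eps^{-11/4})$ samples, assuming a suboptimality gap along the iterates of natural policy gradient. We show that such a gap freezes the agents' best responses after a number of steps that does not depend on $\eps$. As a result, $\cO(\log(1/\eps))$ rounds and $\mathrm{polylog}(1/\eps)$ samples suffice. A single round with $\cO(\eps^{-2})$ samples also suffices. For Markov Cooperative Games we obtain $\cO(\log(1/\eps))$ rounds and $\tO(1/\eps)$ samples. We then determine the optimal exponents when no gap is assumed. With a bounded number of actions per agent and at least logarithmically many agents, potential games require $\widetilde\Theta(\eps^{-3})$ samples, and learners with polynomially many samples require $\widetilde\Theta(\eps^{-1})$ rounds. The lower bounds allow mixed equilibria, and the sample upper bound is logarithmic in the number of agents.
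\end{abstract}

\section{Introduction}
In cooperative multi-agent reinforcement learning (MARL), a team of agents learns to maximize a shared reward. In a large decentralized system, the rewards and the actions of other agents are kept in a buffer that is expensive to access. The number of accesses, or \emph{communication rounds}, is then a resource to be minimized along with the number of samples.

\citet{xiong} studied this problem for potential games (PGs) and Markov Cooperative Games (MCGs). They combine natural policy gradient (NPG) with importance sampling from predicted policies. Their main theorem gives an $\eps$-Nash equilibrium ($\eps$-NE) with $\tO(\eps^{-3/4})$ rounds and $\tO(\eps^{-11/4})$ samples, provided the iterates have a suboptimality gap. To our knowledge, these are the best bounds in this model that avoid the exponentially large joint action space. Without a gap, the best such sample bound we know is $\tO(\sum_i|\cA_i|\,\eps^{-3})$, due to \citet{song}.

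In this work we ask what the correct exponents are. Under the gap assumption, both are zero. The reason is that a best response can change only when the policy takes a long step, and every long step raises the bounded potential by a fixed amount. Without the assumption, the exponents are exactly $1$ and $3$.

\begin{table}[t]\centering\footnotesize
\caption{Cost of learning an $\eps$-NE, where $\Lambda=\sum_i|\cA_i|$ and $A=\max_i|\cA_i|$. Other parameters are suppressed.}
\label{table}
\begin{tabular}{llll}
\toprule
Setting & Result & Sample Complexity & Communication Cost\\ \midrule
PG, gap & \citet{xiong} & $\tO(\Lambda\eps^{-11/4})$ & $\tO(\eps^{-3/4})$\\
 & Theorem~\ref{thm:main} & $\tO(\Lambda\log^2(1/\eps))$ & $\cO(\log(1/\eps))$\\
 & Theorem~\ref{thm:once} & $\tO(\Lambda\eps^{-2})$ & $1$\\ \midrule
MCG, gap & \citet{xiong} & $\tO(\Lambda\eps^{-11/4})$ & $\tO(\eps^{-3/4})$\\
 & Theorem~\ref{thm:mcg} & $\tO(\Lambda\eps^{-1})$ & $\cO(\log(1/\eps))$\\ \midrule
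PG, no gap & \citet{song}, batched & $\tO(\Lambda\eps^{-3})$ & $\cO(\eps^{-1})$\\
 & Theorem~\ref{thm:upper} & $\tO(A^2\eps^{-3})$ & $\cO(A\eps^{-1})$\\
 & Theorem~\ref{thm:lower} (lower bounds) & $\widetilde\Omega(A\eps^{-3})$ & $\widetilde\Omega(\eps^{-1})$\\ \bottomrule
\end{tabular}
\end{table}

Our contributions, compared with earlier work in Table~\ref{table}, are as follows.
\begin{itemize}
\item For PGs with a gap, we show that the equilibrium gap of the last NPG iterate decays exponentially in the number of rounds. The algorithm does not need to know the gap. If best responses are unique, it finds an exact equilibrium at a cost independent of $\eps$. A second algorithm uses only one round.
\item For PGs without a gap, we prove that $\widetilde\Omega(A\eps^{-3})$ samples are necessary, and that learners with polynomially many samples need $\widetilde\Omega(\eps^{-1})$ rounds. Thus the exponent of \citet{song} is optimal, and neither rate of \citet{xiong} is attainable in general. We also replace the factor $\sum_i|\cA_i|$ of \citet{song} by $A^2$, which leaves only a logarithmic dependence on the number of agents.
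\item For MCGs whose stage games have a gap, we obtain $\cO(\log(1/\eps))$ rounds and $\tO(1/\eps)$ samples. The exponent in the sample bound is optimal.
\end{itemize}

\section{Related Work}
\paragraph{Potential Games and Markov Games}
\citet{song} obtain their upper bound by coordinate ascent. They also prove an $\Omega(\sum_i|\cA_i|\,\eps^{-2})$ lower bound for \emph{pure} equilibria. Gradient methods, often in more general models, achieve sample bounds of order $\eps^{-4}$ or larger \citep{ding,barakat,etesami}. Theorem~\ref{thm:upper} uses the fact that approximate stationary points of a log-barrier objective are nearly optimal. This is due to \citet{agarwal} and was brought to games by \citet{zhang} and \citet{chen}. Our MCG reduction adapts the known-state method of \citet{rmax} and the policy covers of \citet{dgz}.

\paragraph{Convergence of NPG}
The gap assumption comes from \citet{sun}, who prove an $\cO(1/\eps)$ iteration bound with exact gradients. Exponential weights is known to converge rapidly near a strict equilibrium, even with noise \citep{cohen,heliou}. Our bound is global, has an explicit burn-in time, and permits ties. Its first step is a standard ascent inequality; see \citet{sun} and \citet{anag}. The latter also show that these dynamics can take exponential time in general.

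\paragraph{Lower Bounds}
\citet{br} prove exponential lower bounds for mixed equilibria of potential games with noiseless queries. We borrow two ideas from this line of work. One is to surround a hidden path with a region that leads back to its start \citep{hy,br}. The other is to represent a real variable by the average action of many agents \citep{cct,br}. In our construction, each segment of the path is also revealed only through a signal of size $\Theta(\eps)$, which gives the exponent $3$. Round complexity has been studied for local search \citep{bl} and for stationary points of smooth functions \citep{zhou}.

\section{Preliminaries}
There are $n\ge2$ agents with finite action sets $\cA_1,\dots,\cA_n$. We write $\Lambda=\sum_i|\cA_i|$ and $A=\max_i|\cA_i|$. An MCG has $S$ states, horizon $H$, a fixed initial state, unknown transitions, and a common reward in $[0,1]$ at each step. A product policy $\pi$ gives each agent an independent action distribution at each step and state. Its expected return to agent $i$ is $V_i^\pi$, and we drop $i$ when rewards are common.

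\begin{definition}[Equilibrium Gap]
For a product policy $\pi$, let $\Gap(\pi)=\max_i\max_{\pi_i'}\big(V_i^{\pi_i'\times\pi_{-i}}-V_i^\pi\big)$. We call $\pi$ an $\eps$-NE if $\Gap(\pi)\le\eps$.
\end{definition}

We use the communication model of \citet{xiong}. A \emph{sample} is one episode, or one joint action in a one-step game. The agents collect a batch of samples without seeing rewards or each other's actions. A communication round then reveals the batch, and the agents plan the next one. The output may depend only on revealed data and internal randomness.

\section{A Base Case: Potential Games}
In a one-step game, playing $\ba$ produces rewards $\hat r_i\in[0,M]$ with means $r_i(\ba)$, independently across samples. The game is a PG if some function $\phi$ with values in $[0,M]$ satisfies
\[
r_i(a,\ba_{-i})-r_i(a',\ba_{-i})=\phi(a,\ba_{-i})-\phi(a',\ba_{-i})\qquad\text{for all } i,a,a',\ba_{-i}.
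\]
A game with a common reward is a PG with $\phi=r$. Write $\phi(\pi)=\EE_\pi\phi$ and $\ell_i(a,\pi)=\EE_{\ba_{-i}\sim\pi_{-i}}r_i(a,\ba_{-i})$, and let $B_i(\pi)=\arg\max_a\ell_i(a,\pi)$ be the set of best responses. Since rewards lie in $[0,M]$,
\begin{equation}\label{eq:lip}
|\ell_i(a,\pi)-\ell_i(a,\pi')|\le M\,\TV(\pi,\pi'),\qquad |\Gap(\pi)-\Gap(\pi')|\le 2M\,\TV(\pi,\pi').
\end{equation}

\subsection{NPG with Coarse Estimates}
Fix a product policy $\pi^0$ with full support, by default the uniform one. We use the update and step size of \citet{xiong}:
\begin{equation}\label{eq:npg}
\pi_i^{t+1}(a)\propto\pi_i^t(a)\exp(\eta g_i^t(a)),\qquad \eta=\frac1{2nM}.
\end{equation}
A run is \emph{$\xi$-accurate} if $|g_i^t(a)-\ell_i(a,\pi^t)|\le\xi$ throughout. The \emph{exact run} is the one with $\xi=0$. Algorithm~\ref{alg:pg} aims only for accuracy $M/\sqrt{2T}$, although its output will be exponentially accurate in $T$.

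\begin{algorithm}[h]
\caption{PG$(T,\delta)$}\label{alg:pg}
\begin{algorithmic}[1]
\STATE Set $N=\lceil T\log(2T\Lambda/\delta)\rceil$.
\FOR{$t=0,\dots,T-1$}
\STATE For each $i$ and $a\in\cA_i$, play $N$ joint actions drawn from $a\times\pi^t_{-i}$.
\STATE Communicate. Let $g_i^t(a)$ be the average of agent $i$'s $N$ rewards, and apply \eqref{eq:npg}.
\ENDFOR
\STATE \textbf{Return} $\pi^T$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
The following is the assumption of \citet{sun} and \citet{xiong}, stated for an arbitrary run.

\begin{assumption}\label{assum}
There are $c\in(0,1]$ and $\Delta\in(0,M]$ such that, for every iterate $\pi^t$ with $t\ge1$ and every agent $i$,
\[
\pi_i^t(B_i(\pi^t))\ge c,\qquad \ell_i(a,\pi^t)\le\max_b\ell_i(b,\pi^t)-\Delta\quad\text{for all }a\notin B_i(\pi^t).
\]
\end{assumption}
Throughout, we put
\[
\kappa=M/\Delta,\qquad T_0=\lceil12\kappa^3\log(2\kappa/c)\rceil .
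\]

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:pg} uses $T$ rounds and $\cO(\Lambda T^2\log(T\Lambda/\delta))$ samples. With probability at least $1-\delta$, the following hold for every $(c,\Delta)$ with which its iterates satisfy Assumption~\ref{assum}.
\begin{enumerate}
\item[(i)] The output satisfies
\[
\Gap(\pi^T)\le\frac Mc\exp\Big(-\frac{T-T_0}{4n\kappa}\Big).
\]
In particular, $\pi^T$ is an $\eps$-NE once $T\ge T_0+4n\kappa\log\frac{M}{c\eps}$.
\item[(ii)] If $T>T_0+4n\kappa\log(2n\kappa/c)$ and each $B_i(\pi^T)$ is a singleton, then the agents' most likely actions under $\pi^T$ form an exact, strict NE.
\end{enumerate}
\end{theorem}

Both costs are polynomial in $n$ and $\kappa$. They depend on $1/\eps$ and $1/c$ only through logarithms, whereas the bounds of \citet{xiong} are polynomial in these two quantities.

Each of the two theorems places Assumption~\ref{assum} on the iterates of its own algorithm, and these iterates come from different estimates. For a comparison free of this issue, we next place the assumption on the exact run. It is then a property of the game and $\pi^0$ alone.

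\begin{proposition}\label{prop:exact}
Suppose that for some $\xi_k\to0$ there are $\xi_k$-accurate runs from $\pi^0$, with lengths tending to infinity, that satisfy Assumption~\ref{assum} with the same $(c,\Delta)$. Then the infinite exact run satisfies it with $(c,\Delta)$.
\end{proposition}

The analysis of \citet{xiong} works on the event that their run is $\eps$-accurate for $2/\eps$ steps, and their exponents are obtained by holding $c$ and $\Delta$ fixed as $\eps\to0$. In that regime their hypothesis implies the hypothesis of the next theorem. Algorithm~\ref{alg:once} follows their idea of reusing data by importance sampling, and then jumps to the limit of the run.

\begin{algorithm}[h]
\caption{PG-Once$(\eps,\delta,c,\Delta)$}\label{alg:once}
\begin{algorithmic}[1]
\STATE Set $N=\big\lceil25(16e)^{T_0}M^2\min\{\eps,\Delta\}^{-2}\log(2(T_0+1)\Lambda/\delta)\big\rceil$.
\STATE For each $i$ and $a\in\cA_i$, play $N$ joint actions drawn from $a\times\pi^0_{-i}$. Then communicate once.
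\STATE Let $\tilde\ell_i(a,\pi)$ be the average of $\hat r_i\,\pi_{-i}(\ba_{-i})/\pi^0_{-i}(\ba_{-i})$ over the samples for $(i,a)$.
\STATE From $\hat\pi^0=\pi^0$, compute $\hat\pi^1,\dots,\hat\pi^{T_0}$ by \eqref{eq:npg} with $g_i^t=\tilde\ell_i(\cdot,\hat\pi^t)$.
\STATE Let $\hat B_i$ be the set of actions at which $\tilde\ell_i(\cdot,\hat\pi^{T_0})$ is within $\Delta/2$ of its maximum.
\STATE \textbf{Return} $\prod_i\hat\pi_i^{T_0}(\cdot\mid\hat B_i)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:once}
Suppose the infinite exact run satisfies Assumption~\ref{assum}. With probability at least $1-\delta$, Algorithm~\ref{alg:once} returns an $\eps$-NE. It uses one round and $e^{\cO(T_0)}M^2\Lambda\log(\Lambda/\delta)/\min\{\eps,\Delta\}^2$ samples.
\end{theorem}
The factor $e^{\cO(T_0)}$ is large, but it depends only on $\kappa$ and $c$, and not on $n$, $A$ or $\eps$.

\subsection{Results without the Gap Assumption}
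Assumption~\ref{assum} is strong. For instance, our proof shows that if $n>\kappa^2$, no best-response set changes after the first step. We therefore turn to arbitrary PGs.

The coordinate ascent of \citet{song} is easy to batch. From a pure profile, estimate the payoffs of all unilateral deviations within $\eps/8$ in one round. Move one agent whose estimated gain exceeds $3\eps/4$, or stop if there is none. Each move raises $\phi$ by at least $\eps/2$, so this takes $\cO(M/\eps)$ rounds and $\tO(M^3\Lambda\eps^{-3})$ samples. By keeping the policy fully mixed, we can test all agents on the same samples.

\begin{theorem}\label{thm:upper}
For $0<\eps\le M$, there is an algorithm that returns an $\eps$-NE of any PG with probability at least $1-\delta$, using $\cO(MA/\eps)$ rounds and $\cO\big(M^3A^2\eps^{-3}\log\frac{nAM}{\eps\delta}\big)$ samples.
\end{theorem}

\begin{theorem}\label{thm:lower}
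There are absolute constants $C_1,c_1>0$ with the following property. Let $A\ge2$, $Q\ge1$, $0<\eps<1$ and $m=20\lceil C_1\log(AQ/\eps)\rceil$, and suppose $n\ge4m$ and $m\eps\le c_1$. Consider an algorithm that uses at most $Q$ samples and $R$ rounds. Suppose it returns an $\eps$-NE with probability at least $2/3$ in every game with $n$ agents, $A$ actions per agent and a common Bernoulli reward. Then
\[
R\ge\frac{c_1}{m\eps}\qquad\text{and}\qquad Q\ge\frac{c_1A}{m\eps^3}.
\]
\end{theorem}

For bounded $A$ and $M=1$, the two theorems match up to logarithmic factors. The hard games need only logarithmically many agents. So for any $\gamma>0$, no algorithm achieves $\mathrm{poly}(n,A)\,\eps^{-3+\gamma}$ samples, and no algorithm with polynomially many samples achieves $\mathrm{poly}(n,A)\,\eps^{-1+\gamma}$ rounds. Some limit on samples is needed in the second statement, since one round suffices to estimate the whole payoff table.

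\section{General MCG}
Like \citet{xiong}, we solve an MCG backward in time, with one PG for each step and state. We maintain a set $\cK$ of \emph{known} pairs $(h,s)$. Each has a stored policy $\mu_{h,s}$, chosen to reach it with probability at least $p=\eps/(8SH^2)$.

The \emph{$\cK$-return} of an episode from step $h$ is defined as follows. Let $h'\ge h$ be the first step with $(h',s_{h'})\notin\cK$, and let $h'=H+1$ if there is none. The $\cK$-return is the sum of the rewards at steps $h,\dots,h'-1$, plus $H-h'+1$. It lies in $[0,H]$ and is at least the true return.

Given the policy $\pi$ at later steps, the \emph{stage game} at $(h,s)\in\cK$ pays every agent the $\cK$-return from playing $\ba$ there and then following $\pi$. To sample it, we run $\lceil\iota/p\rceil$ episodes that use $\mu_{h,s}$ before step $h$. We keep the first with $s_h=s$, and report $0$ if there is none. Here $\iota$ is a logarithmic factor, fixed in Appendix~\ref{app:mcg} together with the confidence level $\delta'$.

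\begin{algorithm}[h]
\caption{MCG$(T,\eps,\delta)$}\label{alg:mcg}
\begin{algorithmic}[1]
\STATE Set $\cK=\emptyset$.
\LOOP
\STATE Let $\pi$ be uniform outside $\cK$.
\FOR{$h=H,\dots,1$}
\STATE For all $s$ with $(h,s)\in\cK$ in parallel, set $\pi_h(\cdot\mid s)$ to the output of PG$(T,\delta')$ on the stage game.
\ENDFOR
\STATE Run $\pi$ for $\lceil3\iota/p\rceil$ episodes and communicate.
\STATE If some $(h,s)\notin\cK$ has empirical frequency at least $2p$, add it to $\cK$ with $\mu_{h,s}=\pi$. Otherwise \textbf{return} $\pi$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mcg}
Let $0<\eps\le1$, $M=H$ and $T=T_0+\lceil4n\kappa\log\frac{2H^2}{c\eps}\rceil$. Algorithm~\ref{alg:mcg} uses $\cO(SH^2T)$ rounds and $\tO(S^3H^4\Lambda T^2/\eps)$ samples. Outside an event of probability $\delta$, its output is an $\eps$-NE whenever all its calls to PG satisfy Assumption~\ref{assum} with $(c,\Delta)$.
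\end{theorem}
As in \citet{xiong}, the assumption concerns the stage games that the algorithm builds, and ours differ from theirs. Appendix~\ref{app:mcg} also shows that $\Omega(1/\eps)$ samples are necessary on games satisfying this hypothesis.

\section{Conclusion}
A suboptimality gap along the NPG iterates removes the polynomial dependence on $1/\eps$ from both costs of learning a potential game, and from the communication cost of learning an MCG. Without a gap, the optimal exponents for potential games are $1$ for rounds and $3$ for samples. Two questions remain open. When there are many agents, our assumption-free sample bounds differ by a factor of $A$. We also do not know how far the factor $e^{\cO(T_0)}$ in the one-round bound can be reduced.

\newpage
\appendix
\begin{center}{\LARGE\bfseries Appendix}\end{center}

\section{Analysis of PG Algorithms}
In this appendix we divide rewards, $\phi$, $\Delta$ and $\eps$ by $M$. The iterates are unchanged, and now $M=1$, $\eta=1/(2n)$ and $\kappa=1/\Delta$.

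\subsection{Proof of Theorem~\ref{thm:main}}
Let $w_t=\max_i\big(1-\pi_i^t(B_i(\pi^t))\big)$, and note that $\Gap(\pi^t)\le w_t$.

\begin{lemma}\label{lem:freeze}
Let $T\ge T_0$ and $\xi\le1/\sqrt{2T}$. Suppose a $\xi$-accurate run $\pi^0,\dots,\pi^T$ satisfies Assumption~\ref{assum}. Then each set $B_i(\pi^t)$ is constant for $T_0\le t\le T$, and $w_T\le c^{-1}e^{-(T-T_0)/(4n\kappa)}$.
\end{lemma}

\begin{proof}
Since $T_0\ge8\kappa^2$, we have $\xi\le\Delta/4$. Put $u_t=\TV(\pi^{t+1},\pi^t)$.

\emph{Step 1: the total movement is bounded.} Fix $t$, and write $\pi=\pi^t$, $\pi'=\pi^{t+1}$, $v_i=\TV(\pi_i',\pi_i)$ and $v=\sum_iv_i$. By \eqref{eq:npg},
\[
J:=\KL(\pi'\|\pi)+\KL(\pi\|\pi')=\eta\sum_i\langle\pi_i'-\pi_i,g_i^t\rangle .
\]
Pinsker's inequality gives $J\ge4u_t^2$. Applied to each agent separately, it gives $J\ge4\sum_iv_i^2\ge4v^2/n$. Now update the agents one at a time. When agent $i$ moves, its marginal rewards differ from $g_i^t$ by at most $\xi+\sum_{j<i}v_j$, by \eqref{eq:lip}. Hence
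\begin{align*}
\phi(\pi')-\phi(\pi)&\ge 2nJ-\sum_i2v_i\Big(\xi+\sum_{j<i}v_j\Big)\ge2nJ-2\xi v-v^2\\
&\ge2nJ-2v^2-\xi^2\ge\tfrac32nJ-\xi^2\ge6nu_t^2-\xi^2 .
\end{align*}
Summing over $t$ and using $T\xi^2\le1/2$ gives $\sum_{t<T}u_t^2\le1/(4n)$.

\emph{Step 2: there are few switches.} Call $t\in\{1,\dots,T-1\}$ a \emph{switch} if $B_i(\pi^{t+1})\ne B_i(\pi^t)$ for some $i$. In that case some action $a$ is a best response to one of the two policies but not to the other. Let $b$ be a best response to the other. Then $\ell_i(a,\cdot)-\ell_i(b,\cdot)$ is nonnegative at the first policy and at most $-\Delta$ at the second. By \eqref{eq:lip}, $u_t\ge\Delta/2$. So Step 1 allows at most $\kappa^2/n$ switches.

\emph{Step 3: $w_t$ decays between switches.} For $t\ge1$, every value of $g_i^t$ on $B_i(\pi^t)$ exceeds every value off this set by at least $\Delta-2\xi\ge\Delta/2$. One update therefore multiplies the odds against the set by at most $e^{-\eta\Delta/2}$. By the assumption these odds start at most $1/c$. If $1\le t'\le t$ and $[t',t)$ contains no switch, it follows that
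\begin{equation}\label{eq:decay}
w_t\le c^{-1}e^{-(t-t')/(4n\kappa)} .
\end{equation}

\emph{Step 4: a switch requires large $w_t$.} Fix $t\ge1$ and $i$. For $\theta\in[0,\eta]$ let $\rho_\theta\propto\pi_i^te^{\theta g_i^t}$, so that $\frac{d}{d\theta}\rho_\theta(a)=\rho_\theta(a)(g_i^t(a)-\EE_{\rho_\theta}g_i^t)$. As in Step 3, the mass of $\rho_\theta$ outside $B_i(\pi^t)$ does not increase with $\theta$. With $\ell^*=\max_a\ell_i(a,\pi^t)$, we get
\[
v_i\le\frac12\int_0^\eta\EE_{\rho_\theta}\big|g_i^t-\EE_{\rho_\theta}g_i^t\big|\,d\theta\le\int_0^\eta\EE_{\rho_\theta}|g_i^t-\ell^*|\,d\theta\le\eta(\xi+w_t).
\]
Thus $u_t\le v\le(\xi+w_t)/2$, and a switch at $t$ forces $w_t\ge\Delta-\xi\ge\Delta/2$.

To finish, let $t_1<t_2<\cdots$ be the switches and put $t_0=0$. Step 4 and \eqref{eq:decay} with $t'=t_{k-1}+1$ give
\[
t_k-t_{k-1}\le1+4n\kappa\log(2\kappa/c)\le5n\kappa\log(2\kappa/c).
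\]
By Step 2, every switch occurs by time $5\kappa^3\log(2\kappa/c)<T_0$. Now apply \eqref{eq:decay} with $t'=T_0$.
\end{proof}

By Hoeffding's inequality and a union bound, the run of Algorithm~\ref{alg:pg} is $(2T)^{-1/2}$-accurate except with probability $2T\Lambda e^{-N/T}\le\delta$. Part (i) is trivial for $T<T_0$ and follows from Lemma~\ref{lem:freeze} otherwise.

For part (ii), write $B_i(\pi^T)=\{b_i\}$. The lemma gives $w_T<\Delta/(2n)$. So $b_i$ is the most likely action of agent $i$, and the pure profile $(b_1,\dots,b_n)$ is at distance less than $\Delta/2$ from $\pi^T$ in total variation. By \eqref{eq:lip}, $b_i$ is still the unique best response at this profile. \qed

\subsection{Proof of Proposition~\ref{prop:exact}}
The update \eqref{eq:npg} is continuous in the policy and the estimates. By induction on $t$, the $t$-th iterate of the $k$-th run converges to the $t$-th exact iterate as $k\to\infty$. It remains to see that the policies satisfying the two conditions of Assumption~\ref{assum} form a closed set.

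Fix nonempty sets $B_1,\dots,B_n$. Require that $\pi_i(B_i)\ge c$, that $\ell_i(\cdot,\pi)$ is constant on $B_i$, and that it is lower by at least $\Delta$ off $B_i$. These conditions are closed. The set in question is their union over the finitely many choices of $B_1,\dots,B_n$. \qed

\subsection{Proof of Theorem~\ref{thm:once}}
Let $\pi^t$ be the exact run and $B_i=B_i(\pi^{T_0})$. By Lemma~\ref{lem:freeze}, these remain the best-response sets at all later times, and $w_t\to0$. From time $T_0$ on, all actions in $B_i$ receive equal updates, so their relative probabilities are fixed. Hence $\pi^t\to\pi^\star=\prod_i\pi_i^{T_0}(\cdot\mid B_i)$, and $\Gap(\pi^\star)=0$ by \eqref{eq:lip}.

Put $\xi=4^{-T_0}\min\{\eps,\Delta\}/5$. The exact iterates are deterministic and satisfy $\pi^t_{-i}/\pi^0_{-i}\le e^{n\eta t}=e^{t/2}$. By Hoeffding's inequality, except with probability $2(T_0+1)\Lambda\exp(-2N\xi^2e^{-T_0})\le\delta$,
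\[
|\tilde\ell_i(a,\pi^t)-\ell_i(a,\pi^t)|\le\xi\qquad\text{for all } i,\ a \text{ and } t\le T_0.
\]
Work on this event. Let $d_t=\max_{i,a}|\tilde\ell_i(a,\hat\pi^t)-\ell_i(a,\pi^t)|$ and $D_t=\sum_{t'<t}d_{t'}$. The exponents defining $\hat\pi_i^t$ and $\pi_i^t$ differ by at most $\eta D_t$. After normalization,
\begin{equation}\label{eq:ratio}
e^{-D_t/n}\le\hat\pi_i^t(a)/\pi_i^t(a)\le e^{D_t/n}.
\end{equation}
Rewards are nonnegative, so as long as $D_t\le1$ we have
\[
d_t\le(e^{D_t}-1)(1+\xi)+\xi\le3D_t+\xi .
\]
By induction, $D_t\le(4^t-1)\xi/3\le1$ and $d_t\le4^t\xi$ for $t\le T_0$. In particular $d_{T_0}\le\Delta/5$, which implies $\hat B_i=B_i$. The argument for \eqref{eq:ratio} also applies after conditioning on $B_i$. The output is therefore within $1-e^{-D_{T_0}}\le\eps/15$ of $\pi^\star$ in total variation, and \eqref{eq:lip} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
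Set $\tau=\eps/(4A)$, $R=\lfloor7/\tau\rfloor+1$, $\iota=\log(2R\Lambda/\delta)$ and $N=\lceil48A\iota/\eps^2\rceil$. The algorithm starts from the uniform policy and runs for at most $R$ rounds. In each round it plays $N$ joint actions from the current policy $\pi$. For every $(i,a)$, it computes the sample average $\hat g_i(a)$ of $(\II\{a_i=a\}-\pi_i(a))\hat r_i$. It then tests whether
\begin{equation}\label{eq:test}
\hat g_i(a)>\tfrac34\eps\pi_i(a)-\tfrac14\tau .
\end{equation}
If no pair passes, it returns $\pi$. Otherwise it picks one passing pair and replaces $\pi_i$ by $(1-\theta)\pi_i+\theta\mathbf e_a$, where $\theta=\pi_i(a)/2$ and $\mathbf e_a$ is the point mass at $a$.

\paragraph{Correctness}
Each summand of $\hat g_i(a)$ has mean $g_i(a)=\pi_i(a)(\ell_i(a,\pi)-V_i^\pi)$. It has variance at most $\pi_i(a)$ and lies in an interval of length one. By Bernstein's inequality, with probability at least $1-\delta$ all estimates in all rounds satisfy
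\[
|\hat g_i(a)-g_i(a)|\le\sqrt{\frac{2\pi_i(a)\iota}{N}}+\frac\iota N\le\frac{\eps\pi_i(a)}4+\frac{3\iota}{N\eps}\le\frac{\eps\pi_i(a)+\tau}4 .
\]
If no pair passes \eqref{eq:test}, then $g_i(a)\le\eps\pi_i(a)$ for all $(i,a)$. Since $\pi$ has full support, it is an $\eps$-NE.

\paragraph{Communication and Sample Complexity}
Consider $\Psi(\pi)=\phi(\pi)+\tau\sum_{i,b}\log(|\cA_i|\pi_i(b))$. It is nonnegative at the uniform policy, and it is at most $1$ by Jensen's inequality. An update at $(i,a)$ changes $\phi$ by
\[
g_i(a)/2\ge\eps\pi_i(a)/4-\tau/4.
\]
It multiplies $\pi_i(b)$ by $1-\theta$ for $b\ne a$, and it multiplies $\pi_i(a)$ by $\frac32-\theta\ge\frac32(1-\theta)$. Since $\log(1-\theta)\ge-2\theta$, the second term of $\Psi$ changes by at least
\[
\tau\log\tfrac32-\tau A\pi_i(a)=\tau\log\tfrac32-\eps\pi_i(a)/4.
\]
So $\Psi$ increases by at least $\tau(\log\frac32-\frac14)\ge\tau/7$. There are thus fewer than $R$ updates, and the algorithm returns an $\eps$-NE within $R$ rounds and $RN$ samples. \qed

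\section{Proof of Theorem~\ref{thm:lower}}
\subsection{The Hard Games}
Set
\[
L=\Big\lfloor\frac1{2\cdot10^6m\eps}\Big\rfloor-1,\qquad\beta=\frac1{30m(L+1)},\qquad N=\Big\lfloor\frac A{100\beta^2}\Big\rfloor,\qquad\nu=e^{-m/200}.
\]
For small $c_1$ we have $L\ge4$, $\beta=\Theta(\eps)$ and $30\eps\le\beta/2000$. Taking $C_1$ large ensures $m\ge80$. It also makes each of $L\nu/\beta$, $L^2\nu$, $QL\nu$ and $(N+1)A^{-m/10}$ smaller than any given absolute constant.

Only $4m$ agents affect the reward. Of these, $m$ are \emph{control agents}. We let $y\in[0,7]$ be $7/m$ times the number of control agents who play action $1$. The other $3m$ agents form three \emph{registers} of size $m$, indexed modulo $3$. We write $x$ for their joint action.

Draw independent uniform \emph{keys} $k_{-1},k_0,\dots,k_{L+1}\in[A]^m$. Key $k_t$ belongs to register $t$. We say that $x$ \emph{matches} $k_t$ if this register differs from $k_t$ in at most $m/10$ positions. For $0\le t\le L$, let $z_t$ be the joint action in which the registers spell $k_{t-1}$, $k_t$ and $k_{t+1}$. For $1\le t\le L$, define the \emph{gate}
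\[
G_t=\{x:\ x\text{ matches both }k_{t-1}\text{ and }k_t\},
\]
and let $G=\bigcup_tG_t$. Write $\ag(x,z)\in[0,3m]$ for the number of positions at which $x$ and $z$ agree. Define
\begin{gather*}
f_+(x)=\max_{t:\,x\in G_t}\{3mt+\ag(x,z_t)\},\qquad f_-(x)=\max_{t:\,x\in G_t}\{3m(L+1-t)+\ag(x,z_{t-1})\},\\
f_0(x)=\ag(x,z_0),
\end{gather*}
with $f_\pm=0$ outside $G$. Each of $\beta f_+$, $\beta f_-$ and $\beta f_0$ lies in $[0,1/10]$. With the ramps $\chi_j=\chi_j(y)=\min\{1,\max\{0,y-j\}\}$, put
\[
F(y,x)=y+2(7-y)\big[(1-\chi_3)\II_G+\chi_3\II_{G_1}\big]+\beta\big[(1-\chi_1)f_++(\chi_1-\chi_5)f_-+\chi_5f_0\big].
\]
The common reward is Bernoulli with mean $r=\frac14+\frac F{30}\in[\frac14,\frac34]$.

The gates form a path. For small $y$, the function $f_+$ leads forward along it: two registers hold the current keys while the third searches for the next. For intermediate $y$, the function $f_-$ leads backward, and for large $y$ the function $f_0$ leads to the start. These last two regimes exclude mixed equilibria away from the end of the path.

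\subsection{Every Equilibrium Reveals the Last Key}
We say that $\pi$ is \emph{locked} on $k_t$ if every agent of register $t$ plays its symbol of $k_t$ with probability at least $19/20$.

\begin{lemma}\label{lem:eq}
If the keys have pairwise Hamming distance at least $2m/5$, then every $\eps$-NE $\pi$ is locked on $k_L$.
\end{lemma}

\begin{proof}
\emph{Step 1: discarding unlikely events.} Say that $\pi$ is \emph{near} $k_t$ if the expected distance from register $t$ to $k_t$ is less than $m/5$. Call $G_t$ \emph{active} if $\pi$ is near both $k_{t-1}$ and $k_t$. By the triangle inequality, $\pi$ is near at most one key of each register. Two nonconsecutive gates involve four distinct keys, two of which share a register. So at most two gates are active, and if there are two, they are consecutive.

Hoeffding's inequality gives three facts.
\begin{itemize}
\item If $\pi$ is locked on $k_t$, then it is near $k_t$, and $x$ matches $k_t$ with probability at least $1-\nu$.
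\item An inactive gate has probability at most $\nu$, under $\pi$ and under every unilateral deviation. Indeed, one of its two expected distances remains at least $m/5-1\ge3m/20$.
\item Let $\bar y=\EE_\pi y$ and $W=[\bar y-\frac12,\bar y+\frac12]\cap[0,7]$. With probability at least $1-2\nu$ we have $|y-\bar y|\le2/5$. In that case $y$ stays in $W$ even if one agent changes its action.
\end{itemize}

From now on, we replace all inactive gates by the empty set in the definition of $F$. We also ignore the events of probability $\cO(\nu)$ just listed. Since $0\le F\le15$, this changes each gain computed below by $\cO(L\nu)\le\beta/2000$. True gains in $F$ are at most $30\eps\le\beta/2000$. Therefore \emph{no gain computed below can exceed $\beta/1000$}.

Put $p=\pi(G)$ and $p_1=\pi(G_1)\le p$. As $x$ and $y$ are independent, the register agents face, up to an additive constant, the payoff
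\[
\Phi(x)=\lambda\II_G+\lambda_1\II_{G_1}+\beta(\alpha_+f_++\alpha_-f_-+\alpha_0f_0).
\]
The coefficients are those of $F$, averaged over $y$ given $y\in W$. They are nonnegative, and $\alpha_++\alpha_-+\alpha_0=1$.

\emph{Step 2: the control agents.} Let $\psi(y)=\EE_xF(y,x)$. This function is continuous, and away from the corners of the ramps,
\[
\psi'(y)=1-2\big[(1-\chi_3)p+\chi_3p_1\big]-2(7-y)\chi_3'\,(p-p_1)+\omega(y),\qquad|\omega(y)|\le\tfrac1{10}.
\]
If $\bar y\le13/2$, some control agent avoids action $1$ with probability at least $1/14$. If $\psi'\ge2/5$ held throughout $W$, it would gain at least $\frac1{14}\cdot\frac7m\cdot\frac25=\frac1{5m}$ by switching to action $1$, which is impossible. In the same way, if $\bar y\ge1/2$, then $\psi'\le-2/5$ cannot hold throughout $W$. We conclude:
\begin{enumerate}
\item[(a)] If $\bar y\le13/2$, then $p>1/20$, since $\psi'\ge0.9-10p$ everywhere.
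\item[(b)] If $\bar y\ge1/2$, then $p_1<3/4$, since $\psi'\le1.1-2p_1$ everywhere.
\item[(c)] If $1/2\le\bar y\le5/2$, then $p<3/4$, since $\psi'\le1.1-2p$ on $(0,3)$.
\item[(d)] If $9/2\le\bar y\le13/2$, then $p_1>1/4$, since $\psi'\ge0.9-2p_1$ on $(4,7)$.
\end{enumerate}

\emph{Step 3: the register agents.} Fix a register agent $j$ and an action $\sigma$. Let $x'$ be $x$ with $x_j$ replaced by $\sigma$. Suppose $\sigma=z_{t,j}$ for every active $G_t$. Then $x'$ lies in every gate that contains $x$, so $\II_G$ and $\II_{G_1}$ do not decrease. Moreover,
\[
f_+(x')-f_+(x)\ge\II\{x_j\ne\sigma\}\,\II\{x'\in G\}.
\]
The event $x'\in G$ is independent of $x_j$ and has probability at least $p$. Hence
\begin{equation}\label{eq:lock}
\EE[f_+(x')-f_+(x)]\ge p\,\pi(x_j\ne\sigma).
\end{equation}
The same statements hold for $f_-$ if $\sigma=z_{t-1,j}$ for every active $G_t$. Finally, whenever the gain in $\Phi$ is at least $\frac\beta{20}\pi(x_j\ne\sigma)$, Step 1 forces $\pi(x_j\ne\sigma)\le1/50$.

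\emph{Step 4: if $\bar y<1/2$, then $\pi$ is locked on $k_L$.} Here $W\subseteq[0,1]$, so $\alpha_+=1$ and $\lambda_1=0$. By (a), $p>1/20$. Let $t$ be the least active index. The keys $k_t$ and $k_{t+1}$ appear in $z_t$, and also in $z_{t+1}$ if $t<L$. By Step 3, $\pi$ is locked on both keys.

Suppose $t<L$. Then $G_{t+1}$ is active and has probability at least $1-2\nu$, whatever register $t+2$ plays. On this gate, $\Phi$ equals a constant plus $\beta\,\ag(x,z_{t+1})$. So $\pi$ is locked on $k_{t+2}$. But $G_t$ is active, so $\pi$ is near $k_{t-1}$, which belongs to the same register. This contradiction shows that $t=L$.

\emph{Step 5: $1/2\le\bar y\le5/2$ is impossible.} Here $W\subseteq[0,3]$, so $\lambda\ge8$ and $\lambda_1=0$. By (a) and (c), $p(1-p)\ge1/24$. Let $t$ be the least active index. Then $\II_G$ is an increasing function of the $3m$ independent bits $\II\{x_j=z_{t,j}\}$. Let $q_j$ be the mean of bit $j$, and let $I_j$ be the probability that flipping it changes $\II_G$. The Efron--Stein inequality gives
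\[
p(1-p)\le\sum_jq_j(1-q_j)I_j\le\sum_j(1-q_j)I_j.
\]
By switching to $z_{t,j}$, agent $j$ raises the probability of $G$ by $(1-q_j)I_j$. For some $j$ this is at least $1/(72m)$. The switch leaves no gate, so it lowers each of $f_+$, $f_-$ and $f_0$ by at most $1$. The gain is at least $1/(9m)-\beta>\beta/1000$, a contradiction.

\emph{Step 6: if $5/2<\bar y\le13/2$, then $G_1$ is active.} For $\bar y\ge9/2$ this follows from (d). Otherwise $W\subseteq[2,5]$, so $\alpha_-=1$, and $p>1/20$ by (a). Let $t$ be the greatest active index, and suppose $t\ge2$. Both $z_{t-1}$ and $z_{t-2}$ contain $k_{t-2}$ and $k_{t-1}$, so Step 3 shows that $\pi$ is locked on these keys.

Thus $G_{t-1}$ is active and has probability at least $1-2\nu$, whatever register $t$ plays. The gate $G_1$ either equals $G_{t-1}$ or is inactive, so $\II_{G_1}$ is constant on $G_{t-1}$. On this gate, $\Phi$ therefore equals a constant plus $\beta\,\ag(x,z_{t-2})$. So $\pi$ is locked on $k_{t-3}$, although it is near $k_t$. This contradiction shows that $t=1$.

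\emph{Step 7: $\bar y>5/2$ is impossible.} Here $\alpha_+=0$. Let $j$ be an agent of register $0$ or $1$, and let $\sigma=z_{0,j}=z_{1,j}$. If $\bar y\le13/2$, Step 6 shows that only $G_1$ and $G_2$ can be active. By Step 3 and (a), switching to $\sigma$ gains at least
\[
\beta(\alpha_-p+\alpha_0)\,\pi(x_j\ne\sigma)\ge\tfrac\beta{20}\pi(x_j\ne\sigma).
\]
If $\bar y>13/2$, then $W\subseteq[6,7]$, so $\lambda=0$ and $\alpha_0=1$. The switch does not decrease $\II_{G_1}$, so it gains at least $\beta\,\pi(x_j\ne\sigma)$. In both cases $\pi$ is locked on $k_0$ and $k_1$. Hence $G_1$ is active and $p_1\ge1-2\nu$, contradicting (b).

Steps 5 and 7 leave only the case of Step 4.
\end{proof}

\subsection{Finding the Last Key Is Expensive}
Fix the algorithm's internal randomness so that it succeeds with probability at least $2/3$ over the keys and rewards. We call each joint action it plays a \emph{query}. Append one more round with a single query, in which each agent plays its most likely action under the output policy. By Hoeffding's inequality, the hypothesis of Lemma~\ref{lem:eq} fails with probability at most $(L+3)^2\nu$. So the last query matches $k_L$ with probability at least $0.65$. A fixed query matches a uniform key with probability at most
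\begin{equation}\label{eq:volume}
\binom m{m/10}A^{-9m/10}\le2^{m/2}A^{-9m/10}\le A^{-2m/5}\le\nu .
\end{equation}

Let $r^{(t)}$ be the mean reward obtained by deleting the gates $G_{t+1},\dots,G_L$. It depends only on $k_{-1},\dots,k_{t+1}$, and it equals $r$ at every query that matches none of $k_{t+1},\dots,k_L$. The key $k_{t+1}$ enters only through $f_+$ on $G_t$. Thus
\begin{equation}\label{eq:linear}
r^{(t)}(\ba)=b_0(\ba)+b_1(\ba)\sum_{j\in\text{register }t+1}\II\{x_j=k_{t+1,j}\},\qquad b_0\ge\tfrac14,\quad0\le b_1\le\tfrac\beta{30},
\end{equation}
where the functions $b_0$ and $b_1$ are determined by $k_{-1},\dots,k_t$.

We run the algorithm against a simulator that keeps a counter $t$, initially $1$. The simulator processes queries in order. If $t<L$ and the query matches $k_{t+1}$, it increases $t$ by one. It then answers with a Bernoulli reward of mean $r^{(t)}$.

Call a round \emph{bad} if one of its queries matches a key $k_u$ with $t+2\le u\le L$, where $t$ is the counter at the start of the round. The simulator has not used these keys by then, so they are uniform given the round's queries. By \eqref{eq:volume}, a bad round occurs with probability at most $(Q+1)L\nu$.

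Before the first bad round, the simulated answers have the true distribution. If the last round is not bad and its query matches $k_L$, the counter ends at $L$. So with probability at least $0.6$, the simulation has no bad round and its counter reaches $L$.

\paragraph{Communication Complexity}
The counter increases at most once in a round that is not bad. Hence $R+1\ge L-1$, and so $R=\Omega(1/(m\eps))$.

\paragraph{Sample Complexity}
Call $t\in\{1,\dots,L-1\}$ \emph{short} if the counter reaches $t$ and leaves it after at most $N$ answers drawn from $r^{(t)}$.

\begin{lemma}\label{lem:short}
Each $t$ is short with probability at most $1/2$.
\end{lemma}
\begin{proof}
Condition on $k_{-1},\dots,k_t$ and on the history up to the moment the counter becomes $t$. The key $\mathbf k=k_{t+1}$ has not been used, so it is uniform. Consider the experiment in which the next $N$ answers are all drawn from $r^{(t)}$, with arbitrary queries added if the algorithm stops. Let $Z$ be these answers. The experiment agrees with the simulation until the counter moves. If $t$ is short, then one of $N+1$ queries determined by $Z$ matches $\mathbf k$.

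We bound the mutual information $I(\mathbf k;Z)$, measuring it and the entropy $\Ent$ in bits. Fix a position $j$ and condition on the other symbols $\mathbf k_{-j}$. Let $Z'$ be the answers when the $j$-th summand of \eqref{eq:linear} is removed. Let $\sigma$ be a uniform symbol independent of $Z'$.

Bernoulli laws with means $q,q'\in[\frac14,\frac34]$ have KL divergence at most $\frac{16}3(q-q')^2$ nats. In the experiment that produces $Z'$, the expected number of answered queries with $x_j=\sigma$ is $N/A$. The chain rule gives
\[
\KL\big((\sigma,Z')\,\big\|\,(\mathbf k_j,Z)\big)\le\frac NA\cdot\frac{16}3\Big(\frac\beta{30}\Big)^2\le10^{-4}.
\]
By Pinsker's inequality, the two pairs can be coupled to agree on an event $E$ of probability exactly $0.99$. Then
\begin{align*}
\Ent(\mathbf k_j\mid Z)&\ge0.99\,\Ent(\mathbf k_j\mid Z,E)=0.99\,\Ent(\sigma\mid Z',E)\\
&\ge\Ent(\sigma\mid Z',\II_E)-0.01\log_2A\ge0.99\log_2A-\Ent(\II_E)\ge0.9\log_2A,
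\end{align*}
because $\Ent(\II_E)<0.09$. The symbols of $\mathbf k$ are independent, so
\[
I(\mathbf k;Z)\le\sum_jI(\mathbf k_j;Z\mid\mathbf k_{-j})\le0.1\,m\log_2A .
\]
If $\mathbf k$ were independent of $Z$, then by \eqref{eq:volume} a match would have probability at most $(N+1)A^{-0.4m}\le A^{-0.3m}$. Fano's inequality, that is, data processing applied to the indicator of a match, bounds the actual probability by
\[
\frac{I(\mathbf k;Z)+1}{0.3\,m\log_2A}\le\frac13+\frac1{0.3\,m}\le\frac12.\qedhere
\]
\end{proof}

Suppose $Q+1\le(L-1)N/8$. If the counter reaches $L$, then at least $7(L-1)/8$ values of $t$ are short. By Lemma~\ref{lem:short} and Markov's inequality, this has probability at most $4/7<0.6$, a contradiction. Therefore $Q+1>(L-1)N/8$, and so $Q=\Omega(A/(m\eps^3))$. \qed

\section{Analysis of the MCG Algorithm}\label{app:mcg}
\subsection{Proof of Theorem~\ref{thm:mcg}}
Put $J=SH(SH+1)$ and $\delta'=\delta/(3J)$. Let $N$ be the batch size of PG$(T,\delta')$, and let $\iota=\log(T\Lambda N/\delta')$.

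\paragraph{Communication and Sample Complexity}
Every pass of the loop but the last enlarges $\cK$. So there are at most $SH+1$ passes and at most $J$ calls to PG. Each pass uses at most $HT+1$ rounds. The number of episodes is at most
\[
JT\Lambda N\lceil\iota/p\rceil+(SH+1)\lceil3\iota/p\rceil=\tO(S^3H^4\Lambda T^2/\eps).
\]

\paragraph{The Good Event}
We exclude three kinds of failure, each of total probability at most $\delta/3$.

First, a pair visited with probability below $p$ might have empirical frequency at least $2p$, or a pair visited with probability above $4p$ might have frequency below $2p$. By the Chernoff bound, each of the at most $J$ frequency tests fails in this way with probability at most $e^{-\iota}$.

Second, a request for a stage-game sample might never reach its state. As long as no frequency test has failed, each $\mu_{h,s}$ reaches $(h,s)$ with probability at least $p$. So each of the at most $JT\Lambda N$ requests fails with probability at most $e^{-\iota}$.

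Third, the conclusion of Theorem~\ref{thm:main} might fail in some call. For the analysis, replace the answer to any failed request by a fresh sample of the stage game. Every call then receives independent unbiased samples, and it fails with probability at most $\delta'$.

\paragraph{Convergence}
Assume no failure occurs, and consider the last pass. By Theorem~\ref{thm:main} and the choice of $T$, each $\pi_h(\cdot\mid s)$ with $(h,s)\in\cK$ is an $\eps/(2H)$-NE of its stage game. Let $\pi'=\pi_i'\times\pi_{-i}$ be a unilateral deviation. We may take $\pi_i'$ to be Markov, since agent $i$ faces a finite-horizon MDP.

Write $U_h^\pi(s)$ for the expected $\cK$-return from $(h,s)$. We claim that
\[
U_h^{\pi'}(s)-U_h^\pi(s)\le(H-h+1)\frac\eps{2H}.
\]
Outside $\cK$ the two values are equal. Inside $\cK$, use backward induction on $h$. Replacing $\pi'$ by $\pi$ after step $h$ loses at most $(H-h)\eps/(2H)$. The remaining deviation at step $h$ is a deviation in the stage game, so it gains at most $\eps/(2H)$. This proves the claim.

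Since the algorithm stopped, $\pi$ visits each pair outside $\cK$ with probability at most $4p$. At the initial state $s_1$, this gives $U_1^\pi(s_1)\le V^\pi+4pSH\cdot H=V^\pi+\eps/2$. The $\cK$-return dominates the true return, so
\[
V^{\pi'}\le U_1^{\pi'}(s_1)\le U_1^\pi(s_1)+\eps/2\le V^\pi+\eps .
\]
Hence $\pi$ is an $\eps$-NE. \qed

\subsection{Necessity of $\Omega(1/\eps)$ Samples}
Let $\eps\le1/4$, $H=2$ and $\cA_i=\{1,2\}$. Whatever the agents do, the game enters a special state at step $2$ with probability $4\eps$. The reward there is $\II\{a_1=\theta\}$ for a uniformly random $\theta\in\{1,2\}$. All other rewards are zero.

In the special stage game, agent $1$ has gap $1$ and exact estimates, so its probability of playing $\theta$ never drops below $1/2$. For every other agent and stage game, all actions tie. So the hypothesis of Theorem~\ref{thm:mcg} holds with $c=1/2$ and $\Delta=1$.

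An $\eps$-NE must play $\theta$ at the special state with probability at least $3/4$. A learner that never visits this state has no information about $\theta$. With $Q$ episodes it therefore succeeds with probability at most $1/2+4\eps Q$. Success with probability $2/3$ requires $Q\ge1/(24\eps)$.

\end{document}
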